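# From Square-root to Bounded Error: A Sharp Crossing Law for Neighbor Overlap and Its Scale Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual $k$-nearest-neighbor overlap (mKNN) supplies much of the evidence on whether different models learn a common representation. The crossing law of Shi et al. (2026) predicts the expected number of replaced neighbors by a crossing count $\kappa$, with error at most $\sqrt{\kappa/2}$. Under the same assumptions, we show that averaging the crossing count over a Gaussian threshold lowers the error to at most $3$, for every number of neighbors and every evaluation size. We also find the exact worst-case error of the original prediction as a function of $\kappa$. It is asymptotic to $\sqrt{\kappa/\pi}$, so that prediction cannot attain a bounded error. For fixed models on independent inputs, we determine the lost overlap within an optimal factor of two, and we characterize collapse and full agreement. We then settle the Scale Classes conjecture of Shi et al. Its first two parts hold almost surely under weaker assumptions, with explicit limits. Its third part fails for a pair of analytic representations of the circle.

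## 1 Introduction

Neighbor overlap has become a standard way to measure whether two models represent their inputs alike. The Platonic Representation Hypothesis (Huh et al., 2024) draws its evidence from the growth of mKNN with model capability, and Gröger et al. (2026) find that this growth survives calibration. Koepke et al. (2026) observe that the score falls on large evaluation sets at a fixed number $k$ of neighbors, and that it is stable when $k$ is proportional to the number $m$ of inputs. Shi et al. (2026) analyze these effects through their crossing law (their Theorem 1). They choose a threshold on the distances of the second model at which the expected numbers of leaving and entering inputs have a common value $\kappa$. They prove that the expected number of replaced neighbors lies within $\sqrt{\kappa/2}$ of $\kappa$.

This error is unbounded for large neighborhoods, and it exceeds the prediction itself when $\kappa<1/2$. At a fixed $k$ it need not vanish as $m$ grows, and Shi et al. leave the limits of mKNN as a conjecture. We therefore ask *how accurately crossings determine neighbor overlap, and which limits this overlap can have*.

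The square-root error arises because the neighbor boundary of the second model is random. We measure thresholds by the expected number of inputs below them. In this unit the boundary is Gaussian up to a bounded error, however irregular the laws of the distances are.

> **Crossing Law with Bounded Error.** *The expected number of replaced neighbors lies within three of the expected number of crossings at a Gaussian threshold.*

Our results are as follows.

1. The bounded error holds under exactly the assumptions of the original law. For the original prediction, we find the best possible error bound at every value of $\kappa$ (Theorem 1).
2. For arbitrary fixed models on independent inputs, the lost overlap lies between an explicit crossing rate and twice this rate, for all $k$ and $m$ (Theorem 2). This gives necessary and sufficient conditions for the limits zero and one (Corollary 1).
3. When the joint law of the distance ranks has a scaling limit, the limit of mKNN is explicit and nondecreasing in $k$. One number predicts it with relative error at most $(\pi k)^{-1/2}$ (Theorem 3).
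4. We compute the limit for smooth representations, including those that identify inputs or lose dimensions (Theorem 4). This proves two parts of the Scale Classes conjecture and refutes the third (Corollary 2). Proposition 1 gives a valid condition for collapse.

## 2 Crossing Curves and Distance Ranks

**Setting and Notation.** Two models have measurable representation maps $h_A$ and $h_B$ into finite-dimensional Euclidean spaces, with distances $d_a(x,x')=\|h_a(x)-h_a(x')\|$ for $a\in\{A,B\}$. We evaluate them on inputs $x_1,\dots,x_m$, put $n=m-1$, and take $1\le k\le n-1$. The set $\mathcal N_k^a(i)$ indexes the $k$ other inputs nearest to the anchor $x_i$ in model $a$, with ties broken by index. The number of replaced neighbors and the mKNN score are
$$L_i=|\mathcal N_k^A(i)\setminus\mathcal N_k^B(i)|,\qquad s_N=1-\frac1{mk}\sum_{i=1}^mL_i .$$
Throughout, $Z$ is a standard normal variable independent of everything else.

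### 2.1 The Crossing Curve

Fix an anchor $i$ and write $b_l=d_B(x_i,x_l)$. The crossing law of Shi et al. makes the following assumption.

**Assumption 1.** The distances $d_A(x_i,x_l)$ are measurable with respect to a $\sigma$-field $\mathcal G$. Given $\mathcal G$, the $b_l$ with $l\ne i$ are independent and have continuous laws.

Under this assumption, all probabilities and expectations are conditional on $\mathcal G$. Let $X(\vartheta)$ count the $j\in\mathcal N_k^A(i)$ with $b_j>\vartheta$, and let $Y(\vartheta)$ count the $l\notin\mathcal N_k^A(i)\cup\{i\}$ with $b_l\le\vartheta$. We index a threshold by its imbalance
$$\psi(\vartheta)=\mathbb E[Y(\vartheta)-X(\vartheta)]=\sum_{l\ne i}\mathbb P(b_l\le\vartheta)-k .$$

**Definition 1 (Crossing Curve).** Let $F_l$ be the distribution function of $z_l=\psi(b_l)$. The *crossing curve* and the *boundary variance* are
$$\kappa(z)=\sum_{j\in\mathcal N_k^A(i)}(1-F_j(z)),\qquad \sigma^2=\sum_{l\ne i}F_l(0)(1-F_l(0)).$$

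The curve satisfies $\kappa(\psi(\vartheta))=\mathbb EX(\vartheta)$, so $\kappa_0=\kappa(0)$ is the prediction of Shi et al. The number $\sigma^2$ is the variance of $Y-X$ at their threshold, and $\sigma^2\le2\kappa_0$. Like $\kappa_0$, both objects are invariant under strictly increasing transformations of either row of distances.

### 2.2 Distance Ranks and the Scale Conjecture

From Section 3.2 on, the models are fixed, the inputs are independent draws from a law $P$, and Assumption 1 is not needed. Attach an independent uniform label $\xi\in[0,1]$ to each input. Listing the inputs by label gives another independent sample, so breaking ties by label preserves the law of $s_N$. At an anchor $x$, an input $x'$ with label $\xi$ has the rank
$$U=P\{d_A(x,\cdot)<d_A(x,x')\}+\xi\,P\{d_A(x,\cdot)=d_A(x,x')\}$$
in model A, and a rank $V$ defined in the same way in model B. Both ranks are uniform on $[0,1]$, and they almost surely order the inputs as the two models do. We write
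$$C_x(u,v)=\mathbb P(U\le u,\,V\le v),\qquad \lambda_x(t)=\frac{C_x(t,t)}t .$$
Thus $\lambda_x(t)$ is the fraction shared by the two neighborhoods of probability $t$. Let $s_{k,m}(x)$ be the expected fraction of shared neighbors at $x$ with ties broken by label. Then $\mathbb Es_N=\int s_{k,m}\,dP$.

The Scale Classes conjecture concerns a fixed $k$ and a continuous positive density on a compact Riemannian manifold. With $\phi_x(\varrho)$ the conditional median of $d_B$ given $d_A=\varrho$, it uses the relative dispersion
$$\sigma_{\rm rel}(\varrho)=\frac{\mathbb E\big[\,|d_B-\mathbb E[d_B\mid d_A=\varrho]|\ \big|\ d_A=\varrho\big]}{\varrho\,|\phi_x'(\varrho)|}.$$
It predicts that $s_N$ converges in probability

1. to one, for two $C^2$ embeddings with conformal pullback metrics;
2. to a constant in $(0,1)$, for two $C^2$ embeddings whose metrics fail to be conformal on a set of positive measure;
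3. to zero, if $\sigma_{\rm rel}(\varrho)\to\infty$ as $\varrho\to0$ at almost every anchor.

## 3 What Determines the Overlap on a Finite Evaluation Set

We first reduce the additive error of the crossing law, which matters when many neighbors are replaced. We then give a multiplicative law, which stays informative when few are replaced. Appendix B contains the proofs.

### 3.1 A Gaussian Threshold Predicts the Replaced Neighbors within Three

For independent Poisson variables $\Pi,\Pi'$ with mean $\kappa_0$, write $\omega(\kappa_0)=\frac12\mathbb E|\Pi-\Pi'|$.

**Theorem 1 (Crossing Law with Bounded Error).** *Under Assumption 1, the following hold almost surely.*

*(1) The Gaussian average of the crossing curve satisfies*
$$\big|\mathbb EL_i-\mathbb E\kappa(\sigma Z)\big|\le\min\{\sigma,3\}.$$
*The same threshold predicts which inputs are neighbors in model B:*
$$\sum_{l\ne i}\big|\mathbb P(l\in\mathcal N_k^B(i))-\mathbb EF_l(\sigma Z)\big|\le2\min\{\sigma,3\}.$$

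*(2) The original prediction satisfies* $|\mathbb EL_i-\kappa_0|\le\omega(\kappa_0)\le\min\{\kappa_0,\sqrt{\kappa_0/\pi}\}$.

*(3) For each $\kappa_0>0$, the supremum and infimum of $\mathbb EL_i-\kappa_0$ over all $k$, $m$, and admissible laws with this $\kappa_0$ are $\pm\omega(\kappa_0)$. As $\kappa_0\to\infty$, $\omega(\kappa_0)\sim\sqrt{\kappa_0/\pi}$. Along some sequence of laws with $\kappa_0\to\infty$, the first error in part 1 tends to $1/4$.*

On the scale of mKNN, part 1 replaces an error of order $k^{-1/2}$ by $3/k$. For example, with $k=10^4$ and $\kappa_0=k/2$, the guarantee improves from 50 neighbors to 3. By part 3, no sharper analysis of $\kappa_0$ could give this improvement, and the order of the new error is exact.

The theorem also locates the error of the original prediction in the curvature of $\kappa$. If $|\kappa(z)+\kappa(-z)-2\kappa_0|\le Kz^2/\kappa_0$ for all $z$, then symmetry of $Z$ gives $|\mathbb EL_i-\kappa_0|\le3+K$.

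### 3.2 On Independent Inputs, Crossings Fix the Loss within a Factor of Two

An additive error says little at $k=1$, or when two models almost agree. For these cases we match the two thresholds by probability. The rank $T$ of the $(k+1)$th neighbor in model A has the law $\mathrm{Beta}(k+1,n-k)$, with mean $(k+1)/m$. Put
$$\bar\lambda_x=\mathbb E\lambda_x(T).$$
Then $1-\bar\lambda_x$ is the expected fraction of the neighbors in model A whose rank in model B exceeds $T$.

**Theorem 2 (Multiplicative Crossing Law).** *For any two fixed models, any anchor $x$, and all $k$ and $m$,*
$$1-\bar\lambda_x\ \le\ 1-s_{k,m}(x)\ \le\ 2(1-\bar\lambda_x).$$
*For each $k$, both constants are optimal over $m$ and the joint laws of the ranks. Moreover,*
$$s_{k,m}(x)\ge\tfrac18\lambda_x\big(\tfrac k{4n}\big),\qquad\big|s_{k,m}(x)-\lambda_x\big(\tfrac kn\big)\big|\le k^{-1/2}.$$

Theorem 2 needs no continuity or smoothness. It controls the overlap at a fixed $k$ through $\lambda_x$ near zero, which lets us pass to large evaluation sets.

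## 4 What Determines the Limit on Growing Evaluation Sets

We first treat the limits zero and one, then the values between them, and finally smooth representations. We call a pair of models *atomless* if neither $h_A$ nor $h_B$ takes any single value with positive probability. Appendix C contains the proofs.

### 4.1 Collapse and Full Agreement Do Not Depend on $k$

Write $\lambda(t)=\int\lambda_x(t)\,dP(x)$.

**Corollary 1 (The Two Extreme Classes).** *Take an atomless pair, a fixed $k$, and $c\in\{0,1\}$. Then $s_N\to c$ in probability if and only if $\lambda(t)\to c$ as $t\to0$. In that case $s_N\to c$ almost surely along every sequence $k=o(m)$.*

Collapse also has a sufficient condition that does not involve distances. Let $\alpha_A(x)$ be the mass of the point $h_B(x)$ under the conditional law of $h_B$ given $h_A=h_A(x)$. Define $\alpha_B(x)$ with the models exchanged.

**Proposition 1 (Ambiguity Bounds the Overlap).** *For an atomless pair and any sequence $k=o(m)$, almost surely*
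$$\limsup_{m\to\infty}s_N\le\int\min\{\alpha_A,\alpha_B\}\,dP .$$
*In particular, $s_N\to0$ if either representation has atomless conditional laws given the other.*

### 4.2 The Poisson Limit Grows with the Number of Neighbors

To compute limits between zero and one, suppose that
$$\lim_{t\to0}\frac{C_x(tu,tv)}t=\Lambda(u,v)=\mathbb E\min\{W_Au,W_Bv\}\qquad(u,v>0)\tag{1}$$
for positive random variables $W_A,W_B$. Given these variables, put $\theta=W_B/W_A$ and $c=\Lambda(\theta,1)\le\min\{\theta,1\}$. Let $\zeta_1,\zeta_2,\dots$ be conditionally independent. Each is the sum of a Bernoulli variable with mean $c$ and an independent geometric variable on $\{0,1,\dots\}$ with mean $\theta-c$.

**Theorem 3 (Limit at a Fixed $k$).** *Under (1), as $m\to\infty$,*
$$s_{k,m}(x)\to\ell_k(\Lambda)=\mathbb E\Big[W_A\min\Big\{1,\frac{\zeta_1+\dots+\zeta_k}k\Big\}\Big].$$
*The sequence $\ell_k(\Lambda)$ is nondecreasing with limit $\lambda_0=\Lambda(1,1)$, and*
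$$\lambda_0\Big(1-\sqrt{\frac{1-\lambda_0}{\pi k}}\Big)\le\ell_k(\Lambda)\le\lambda_0 .$$
*For every $\lambda_0\in(0,1)$, the upper bound is attained and $\pi$ cannot be replaced by a larger constant.*

The error here is proportional to the overlap, so the bound remains useful for small scores. The limit at $k=1$ is due to Dombry et al. (2018); see Appendix A.

### 4.3 Smooth Representations Confirm Two Scale Classes and Refute the Third

Let $P$ have a density on a compact $d$-dimensional Riemannian manifold $\mathcal M$, and let $h_A,h_B$ be $C^1$. In a chart, let $H_a$ be the Jacobian of $h_a$ and $G_a=H_a^\top H_a$ its pullback metric. Let $\mathcal M_+$ be the set where both metrics are positive definite. For $x\in\mathcal M_+$, let $\Sigma_x$ be $G_A^{-1/2}G_BG_A^{-1/2}$ rescaled to determinant one. The metrics are conformal at $x$ exactly when $\Sigma_x=I$. With $\mathbf e$ uniform on the unit sphere of $\mathbb R^d$, put
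$$\Lambda_x(u,v)=\mathbb E\min\big\{\alpha_A(x)\,u,\ \alpha_B(x)\,(\mathbf e^\top\Sigma_x\mathbf e)^{-d/2}\,v\big\}.$$

**Theorem 4 (Limits for Smooth Representations).** *Suppose that the joint map $(h_A,h_B)$ is an embedding and that each Jacobian is nonzero $P$-almost everywhere. For every fixed $k$, almost surely*
$$s_N\to\int_{\mathcal M_+}\ell_k(\Lambda_x)\,dP(x).$$
*The limit is zero if and only if $P(\mathcal M_+)=0$. It is one if and only if almost every $x$ lies in $\mathcal M_+$ and has $\alpha_A(x)=\alpha_B(x)=1$ and $\Sigma_x=I$.*

Neither representation has to be injective or to have full rank. A lost dimension removes the overlap at an anchor, whereas anisotropy and identifications between distant inputs only lower it.

**Corollary 2 (The Scale Classes Conjecture).** *Parts 1 and 2 of the conjecture hold with almost sure convergence, for $C^1$ embeddings and any density. Part 3 is false. For a uniform angle $x$, the representations*
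$$h_A(x)=(\cos5x,\sin5x),\qquad h_B(x)=(\cos x,\sin x)$$
*have $\sigma_{\rm rel}(\varrho)\to\infty$ at every anchor, and $s_N\to1/5$ almost surely for every fixed $k$.*

In this example, model B sends about four fifths of the neighbors of model A far away and keeps the remaining fifth. The first group makes the dispersion diverge, and the second prevents collapse.

## 5 Potential Applications

**Comparing Evaluation Protocols.** If $\lambda(t)$ lies within constant factors of $t^\gamma$ with $0\le\gamma\le1$, Theorem 2 and Jensen's inequality place $\mathbb Es_N$ within constant factors of $(k/m)^\gamma$, uniformly in $k$ and $m$. This supports comparisons at a common $k/m$, as made by Koepke et al. (2026) and Herbst et al. (2026). Under (1), the limit at $k=10$ lies at most 18% below the limit at any larger $k$.

**Interpreting a Collapse.** By Proposition 1, independent additive noise with a density forces mKNN to zero for every $k=o(m)$, however small the noise is. A collapse alone therefore does not show that two representations are far apart.

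## A Related Work

**Neighbor Overlap.** The crossing counts, the balancing threshold, and the conjectured role of conformality are due to Shi et al. (2026). Inequality (5) below extends their comparison of $L_i$ with $X$ and $Y$ to arbitrary sets of inputs. Zhang and Mueller (2026) control changes of neighbor rankings through the anisotropy and curvature of an embedding at a finite radius.

**Order Sampling and Order Statistics.** Selecting the $k$ smallest of independent variables is called order sampling. Rosén (1998) studies the asymptotic approximation of its inclusion probabilities by a deterministic threshold. Litvak and Tikhomirov (2017) compare the median of an order statistic with a quantile of the averaged law, under regularity conditions. Theorem 1 bounds the total error over all inputs by an absolute constant, for arbitrary continuous laws. Its proof uses Stein's method (Chen et al., 2011), and the convex comparison in part 2 goes back to Hoeffding (1956).

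**Concomitants, Extremes, and Poisson Matching.** The conditioning behind Equation (6) is standard for ranks of concomitants (David et al., 1977). The function $\Lambda$ is a tail copula, and the last bound of Theorem 2 is an elementary counterpart of the consistency of its empirical version (Schmidt and Stadtmüller, 2006). At $k=1$, the limit in Theorem 3 is the extremal concurrence probability of Dombry et al. (2018). It is also the probability Jaccard index of Moulton and Jiang (2018), who prove the sharp bounds $\lambda_0/(2-\lambda_0)\le\ell_1\le\lambda_0$. Li and Anantharam (2021) study the ranks of later points in two orderings of one Poisson process, which is the type of limit arising here. Theorem 3 contributes the expression through a sample mean, the monotonicity in $k$, and the sharp relative error.

## B Proofs for Section 3

### B.1 The Neighbor Boundary Is Nearly Gaussian

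We use two classical facts about a sum of independent Bernoulli variables. Its mass function is log-concave, and each of its modes lies within one of its mean (Darroch, 1964).

**Lemma B.1 (Conditioning on a Count).** *Let $N$ be a finite sum of independent Bernoulli variables $I_l$, with $\mathbb EN=\mu$. For every integer $r$,*
$$\sum_l\big|\mathrm{Cov}(I_l,\mathbf 1\{N=r\})\big|\le(|r-\mu|+2)\,\mathbb P(N=r).$$

*Proof.* Constant variables can be removed, so let $p_l=\mathbb EI_l\in(0,1)$. We may assume $\mathbb P(N=r)>0$. After replacing every $I_l$ by $1-I_l$ if necessary, we may also assume $r\ge\mu$. With $\pi_l(r)=\mathbb P(I_l=1\mid N=r)$, the $l$th covariance is $(\pi_l(r)-p_l)\mathbb P(N=r)$. Since $\sum_l\pi_l(r)=r$,
$$\sum_l|\pi_l(r)-p_l|=r-\mu+2\sum_l(p_l-\pi_l(r))_+ .$$
If $r$ is the number of variables, the last sum vanishes. Otherwise let $w_l$ be the mass function of $N-I_l$, so that
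$$\frac{\pi_l(r)}{1-\pi_l(r)}=\frac{p_l}{1-p_l}\cdot\frac{w_l(r-1)}{w_l(r)}.$$
Log-concavity gives $\pi_l(r)\le\pi_l(r+1)$. The mean of $N-I_l$ is strictly below $r$, so its modes are at most $r$. Hence $w_l(r)\ge w_l(r+1)$, which gives $p_l\le\pi_l(r+1)$. The sum of positive parts is therefore at most $\sum_l(\pi_l(r+1)-\pi_l(r))=1$. ∎

**Lemma B.2 (Gaussian Boundary).** *Let $1\le k\le n-1$, and let $z_1,\dots,z_n$ be independent with distribution functions satisfying*
$$\sum_lF_l(z)=k+z\qquad(-k\le z\le n-k).\tag{2}$$
*Suppose $\sigma^2=\sum_lF_l(0)(1-F_l(0))\ge9$. For every nonincreasing 1-Lipschitz function $g$, the order statistics satisfy*
$$\mathbb Eg(z_{(k)})\le\mathbb Eg(\sigma Z)+3,\qquad\mathbb Eg(z_{(k+1)})\ge\mathbb Eg(\sigma Z)-3 .$$

*Proof.* By (2), each $z_l$ lies in $[-k,n-k]$ and has a density $f_l$, with $\sum_lf_l=1$ almost everywhere on this interval. Integrals without limits run over this interval. Put $v_l=F_l(1-F_l)$. Let $q_l(z)$ be the probability that exactly $k-1$ of the variables other than $z_l$ are at most $z$. Then $S=z_{(k)}$ has the density $\rho=\sum_lf_lq_l$.

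*Step 1: an identity.* By (2), $S=\sum_l(F_l(S)-\mathbf 1\{z_l\le S\})$ almost surely. Fix $l$ and condition on the other variables. Let $s_-$ and $s_+$ be their $(k-1)$th and $k$th smallest values, with $s_-=-k$ if $k=1$. Then $S$ is the point of $[s_-,s_+]$ nearest to $z_l$. For a $C^1$ function $\varphi$, the conditional mean of $(F_l(S)-\mathbf 1\{z_l\le S\})\varphi(S)$ is
$$(v_l\varphi)(s_+)-(v_l\varphi)(s_-)+\int_{s_-}^{s_+}(F_l-1)f_l\varphi=\int_{s_-}^{s_+}(v_l\varphi'-F_lf_l\varphi),$$
where we used $v_l'=(1-2F_l)f_l$. Since $\mathbb P(s_-\le z<s_+)=q_l(z)$, averaging and summing over $l$ gives
$$\mathbb E[S\varphi(S)]=\int\varphi'\sum_lv_lq_l-\int\varphi\sum_lF_lf_lq_l .\tag{3}$$

*Step 2: comparison with the density.* Fix $z$ and $j$, and put $I_l=\mathbf 1\{z_l\le z\}$ and $N=\sum_{l\ne j}I_l$. For $l\ne j$, conditioning on $I_j$ in $q_l$ and on $I_l$ in $q_j$ gives
$$q_l-q_j=(F_j-F_l)\big[\mathbb P(N-I_l=k-2)-\mathbb P(N-I_l=k-1)\big].$$
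Hence $v_l(q_l-q_j)=(F_j-F_l)\,\mathrm{Cov}(I_l,\mathbf 1\{N=k-1\})$. Here $\mathbb EN=k+z-F_j$ lies within $|z|+1$ of $k-1$, and $\mathbb P(N=k-1)=q_j$. Lemma B.1 yields
$$\Big|\sum_lv_l(q_l-q_j)\Big|\le(|z|+3)q_j .$$
Also $|\sum_lv_l(z)-\sigma^2|\le\sum_l|F_l(z)-F_l(0)|=|z|$. Thus $|\sum_lv_lq_l-\sigma^2q_j|\le(2|z|+3)q_j$. Multiplying by $f_j$ and summing over $j$ gives $|\sum_lv_lq_l-\sigma^2\rho|\le(2|z|+3)\rho$ almost everywhere.

Put $\eta=\mathbb E|S|$. Since $0\le\sum_lF_lf_lq_l\le\rho$, Equation (3) implies
$$\big|\mathbb E[\sigma^2\varphi'(S)-S\varphi(S)]\big|\le\mathbb E|\varphi(S)|+(2\eta+3)\|\varphi'\|_\infty .\tag{4}$$
The choice $\varphi(z)=z$ gives $\eta^2\le\mathbb ES^2\le\sigma^2+3\eta+3$. Therefore $2\eta\le3+\sqrt{4\sigma^2+21}$.

*Step 3: the Stein equation.* By mollification, assume that $g$ is smooth with bounded second derivative. Set
$$\varphi(z)=-\int_0^1\mathbb Eg'\big(sz+\sigma\sqrt{1-s^2}\,Z\big)\,ds\in[0,1].$$
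By Gaussian integration by parts, the derivative of $\mathbb Eg(sz+\sigma\sqrt{1-s^2}Z)$ in $s$ is $z\,\mathbb Eg'-\sigma^2s\,\mathbb Eg''$, with both derivatives at the same argument. Integration over $s$ gives
$$g(z)-\mathbb Eg(\sigma Z)=\sigma^2\varphi'(z)-z\varphi(z).$$
The same integration by parts gives
$$\varphi'(z)=-\int_0^1\frac s{\sigma\sqrt{1-s^2}}\,\mathbb E\big[Zg'(sz+\sigma\sqrt{1-s^2}Z)\big]\,ds .$$
As $-1\le g'\le0$, the expectation has absolute value at most $\mathbb EZ_+=(2\pi)^{-1/2}$. Hence $\|\varphi'\|_\infty\le1/(\sigma\sqrt{2\pi})$, and (4) gives
$$\mathbb Eg(S)-\mathbb Eg(\sigma Z)\le1+\frac{6+\sqrt{4\sigma^2+21}}{\sigma\sqrt{2\pi}} .$$
The right side decreases in $\sigma$ and is below $2.81$ at $\sigma=3$. This proves the first inequality. The second follows by applying the first to the variables $-z_l$, the rank $n-k$, and the function $z\mapsto-g(-z)$. ∎

### B.2 Proof of Theorem 1

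We work with the conditional laws given $\mathcal G$. The function $\psi$ is continuous and nondecreasing, with limits $-k$ and $n-k$. Each of its level sets is an interval of probability zero for every $b_l$. Hence the $F_l$ are continuous, $F_l(\psi(\vartheta))=\mathbb P(b_l\le\vartheta)$, and (2) holds. Almost surely the $z_l$ are distinct and ordered as the $b_l$.

*Part 1.* For any set $J$ of inputs other than $i$, put
$$L_J=|J\setminus\mathcal N_k^B(i)|,\qquad g_J=\sum_{j\in J}(1-F_j).$$
By (2), $g_J$ is nonincreasing and 1-Lipschitz. The set $\{l:z_l\le0\}$ and the set $\mathcal N_k^B(i)$ are nested. The size $N$ of the first has mean $k$ and variance $\sigma^2$. Thus $L_J-|\{j\in J:z_j>0\}|$ lies between $-(k-N)_+$ and $(N-k)_+$, and
$$|\mathbb EL_J-g_J(0)|\le\tfrac12\mathbb E|N-k|\le\sigma/2 .\tag{5}$$
Since $|\mathbb Eg_J(\sigma Z)-g_J(0)|\le\sigma\,\mathbb EZ_+$, we obtain $|\mathbb EL_J-\mathbb Eg_J(\sigma Z)|\le\sigma$.

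Let $S_j$ be the $k$th smallest of the variables other than $z_j$. Input $j$ is outside $\mathcal N_k^B(i)$ exactly when $z_j>S_j$, so independence gives $\mathbb EL_J=\sum_{j\in J}\mathbb E[1-F_j(S_j)]$. As $z_{(k)}\le S_j\le z_{(k+1)}$,
$$\mathbb Eg_J(z_{(k+1)})\le\mathbb EL_J\le\mathbb Eg_J(z_{(k)}).$$
For $\sigma\ge3$, Lemma B.2 now gives $|\mathbb EL_J-\mathbb Eg_J(\sigma Z)|\le3$. The error is therefore at most $\min\{\sigma,3\}$ for every $\sigma$ and $J$.

The first claim is the case $J=\mathcal N_k^A(i)$. For the second, apply the bound to the set of inputs whose difference is positive and to its complement.

*Part 2.* At a balancing threshold, $N-k=Y-X$, where $X$ and $Y$ are independent Bernoulli sums with mean $\kappa_0$. A convex function $g$ satisfies $g(j)\ge g(0)+j(g(1)-g(0))$ on the nonnegative integers. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot lower the mean of a convex function. Replacing the summands one at a time gives $\mathbb E|Y-X|\le2\omega(\kappa_0)$, and (5) gives the first inequality.

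The bound $\omega(\kappa_0)\le\kappa_0$ is immediate. The characteristic function of $\Pi-\Pi'$ is $e^{-2\kappa_0(1-\cos t)}\ge e^{-\kappa_0t^2}$. From $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$ we obtain
$$\omega(\kappa_0)\le\frac1\pi\int_0^\infty\frac{1-e^{-\kappa_0t^2}}{t^2}\,dt=\sqrt{\kappa_0/\pi}.$$

*Part 3.* Take $n=2k$, $p=\kappa_0/k$, and disjoint intervals $E_1<E_2<E_3<E_4$. Each $b_l$ chooses an interval and is uniform on it. A neighbor of model A chooses $E_3$ with probability $p$ and $E_1$ otherwise. Every other input chooses $E_2$ with probability $p$ and $E_4$ otherwise.

A threshold between $E_2$ and $E_3$ balances, $X$ and $Y$ are independent $\mathrm{Bin}(k,p)$ variables, and $L_i=\min\{X,Y\}$. Exchanging the roles of $E_1$ and $E_2$, and of $E_3$ and $E_4$, gives $L_i=\max\{X,Y\}$. The two errors are $\mp\frac12\mathbb E|X-Y|$. They tend to $\mp\omega(\kappa_0)$ as $k\to\infty$, by Poisson convergence with bounded second moments. The asymptotics of $\omega$ follow in the same way from the central limit theorem.

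For the last claim, let every input choose $E_2$ with probability $2p$. Otherwise neighbors choose $E_1$ and the other inputs choose $E_3$. Then $\kappa(z)=\kappa_0-z/2$ for $|z|\le2\kappa_0$. Since $\sigma^2\le2\kappa_0$,
$$|\mathbb E\kappa(\sigma Z)-\kappa_0|\le\mathbb E(\sigma|Z|-2\kappa_0)_+\to0\qquad(\kappa_0\to\infty),$$
uniformly in $k$. If $X'$ neighbors and $Y'$ other inputs choose $E_2$, the conditional mean of $L_i$ is $X'Y'/(X'+Y')$, with $0/0=0$. As $k\to\infty$, the total $R=X'+Y'$ becomes Poisson with mean $4\kappa_0$, and $X'$ given $R$ becomes $\mathrm{Bin}(R,1/2)$. Hence
$$\mathbb EL_i\to\tfrac14\mathbb E(R-1)_+=\kappa_0-\tfrac14(1-e^{-4\kappa_0}).$$
Letting $\kappa_0\to\infty$, with $k$ growing fast enough, proves the claim. ∎

### B.3 Proof of Theorem 2

Write $C=C_x$ and $\delta(t)=C(t,t)$. Set one input aside, with ranks $(U,V)$, and let $U'$ and $V'$ be the $k$th smallest ranks of the other $n-1$ inputs in the two models. This input is a shared neighbor exactly when $U<U'$ and $V<V'$, so
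$$s_{k,m}(x)=\frac nk\,\mathbb EC(U',V').\tag{6}$$
Both $U'$ and $V'$ have the density
$$\beta(t)=(n-1)\binom{n-2}{k-1}t^{k-1}(1-t)^{n-1-k},$$
with mean $k/n$ and variance at most $k/n^2$. The density of $T$ is $\frac nk\,t\beta(t)$, so $\frac nk\mathbb E\delta(U')=\bar\lambda_x$.

Let $\bar B(t)=\mathbb P(U'>t)$. Given $(U,V)$, the probability that $U<U'$ and $V<V'$ is at most $\min\{\bar B(U),\bar B(V)\}=\bar B(\max\{U,V\})$. The mean of this bound is $\mathbb E\delta(U')$, which proves $s_{k,m}(x)\le\bar\lambda_x$.

For the other direction, $C$ is nondecreasing and 1-Lipschitz in each argument, so
$$C(U',V')\ge\delta(U')-(U'-V')_+ .$$
Fix $t$, and replace the $n-1$ indicators $\mathbf 1\{U_l\le t\}$ by $\mathbf 1\{V_l\le t\}$ one at a time. If $V'\le t<U'$, their sum moves from $k-1$ to $k$ at some step $l$. At that step $V_l\le t<U_l$, and the other $n-2$ indicators sum to $k-1$. These are independent Bernoulli variables with mean $t$, and they are independent of input $l$. A union bound gives
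$$\mathbb P(V'\le t<U')\le(t-\delta(t))\,\beta(t).$$
Integration over $t$ gives $\mathbb E(U'-V')_+\le\frac kn(1-\bar\lambda_x)$. By (6), $s_{k,m}(x)\ge2\bar\lambda_x-1$. Optimality of the two constants is shown at the end of Appendix C.2.

For $t=k/(4n)$, Markov's inequality for the number of ranks below $t$ gives $\mathbb P(U'\le t)=\mathbb P(V'\le t)\le1/4$. Hence $\mathbb EC(U',V')\ge\delta(t)/2$, which is the bound with the factor $1/8$.

For $t=k/n$, the difference $C(U',V')-\delta(t)$ lies between $-(t-U')_+-(t-V')_+$ and $(U'-t)_++(V'-t)_+$. Each of the four positive parts has mean $\frac12\mathbb E|U'-t|\le\sqrt k/(2n)$, which gives the last bound. ∎

## C Proofs for Section 4

### C.1 Concentration and the Extreme Classes

**Lemma C.1 (Concentration).** *For an atomless pair and any sequence $k=k(m)$, $s_N-\mathbb Es_N\to0$ almost surely.*

*Proof.* We use the cone argument of Stone (1977). Cover each feature space by at most $\gamma$ cones, within each of which any two nonzero vectors make an angle below $60^\circ$. The features are almost surely distinct. Among any $k+1$ other features in one cone with apex $h_a(x_j)$, the one farthest from the apex is strictly closer to the remaining $k$ than to the apex. Hence $j$ is a neighbor of at most $\gamma k$ anchors in each model.

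Replace $x_j$ by an independent copy. The neighbor set of another anchor changes only if it contains $j$ before or after the replacement, and then at most one element is exchanged. Thus $s_N$ almost surely changes by at most $(1+4\gamma)/m$. Azuma's inequality for the Doob martingale gives
$$\mathbb P(|s_N-\mathbb Es_N|>\varepsilon)\le2\exp\Big(-\frac{m\varepsilon^2}{2(1+4\gamma)^2}\Big),$$
and the Borel–Cantelli lemma applies. ∎

*Proof of Corollary 1.* Integrate the bounds of Theorem 2 over $x$. If $k=o(m)$, then $T\to0$ in probability. Hence $\lambda(t)\to c$ implies $\mathbb Es_N\to c$, and Lemma C.1 gives almost sure convergence.

Conversely, let $k$ be fixed and $s_N\to c$ in probability, so that $\mathbb Es_N\to c$. If $c=0$, then $\lambda(k/(4n))\to0$. Since $t\lambda(t)$ is nondecreasing, $\lambda(t)\to0$ follows.

If $c=1$, then $\mathbb E[1-\lambda(T)]\to0$. Suppose that $1-\lambda(t_j)\ge\varepsilon>0$ along a sequence $t_j\to0$. The function $t\lambda(t)$ is nondecreasing and 2-Lipschitz, so $t(1-\lambda(t))$ is 1-Lipschitz. Hence $1-\lambda\ge\varepsilon/2$ on $[(1-\varepsilon/2)t_j,t_j]$. For $m=\lceil1/t_j\rceil$, the probability that $T$ lies in this interval has a positive limit, because $mT$ converges in law to a $\mathrm{Gamma}(k+1)$ variable. This is a contradiction. ∎

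At an anchor $x$, let $r_a(t)=\inf\{r:P(d_a\le r)\ge t\}$. Up to null sets, $\{U\le t\}$ consists of $\{d_A<r_A(t)\}$ and a part of $\{d_A=r_A(t)\}$ selected by the label alone. The same holds for $V$. For an atomless pair and almost every anchor, $0<r_a(t)\to0$ as $t\to0$.

We also use the Besicovitch differentiation theorem (Mattila, 1995, Corollary 2.14). For a finite Borel measure $\nu$ on a Euclidean space and a bounded Borel function $f$, the $\nu$-averages of $f$ over shrinking closed balls centered at $y$ tend to $f(y)$ for $\nu$-almost every $y$. Open balls give the same limit, since they are increasing unions of closed balls.

*Proof of Proposition 1.* Let $O$ range over a countable base of open sets in the feature space of model B, and put $f_O(y)=\mathbb P(h_B\in O\mid h_A=y)$. If $h_B(x)\in O$, then for small $t$,
$$\lambda_x(t)\le\mathbb P(h_B\in O\mid U\le t).$$
The right side is a convex combination of the averages of $f_O$, under the law of $h_A$, over the open and closed balls of radius $r_A(t)$. For almost every $x$ and all $O$, it tends to $f_O(h_A(x))$. Shrinking $O$ to $h_B(x)$ gives $\limsup_{t\to0}\lambda_x(t)\le\alpha_A(x)$, and by symmetry the same holds for $\alpha_B(x)$.

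Since $s_{k,m}(x)\le\mathbb E\lambda_x(T)$ and $T\to0$ in probability, the reverse Fatou lemma and Lemma C.1 finish the proof. ∎

### C.2 Proof of Theorem 3

*The limit.* Among the $n-1$ inputs in (6), count those satisfying both, only the first, or only the second of $U_l\le u/n$ and $V_l\le v/n$. By (1), these multinomial counts converge to independent Poisson variables $\Pi_0,\Pi_1,\Pi_2$ with means $\Lambda(u,v)$, $u-\Lambda(u,v)$, and $v-\Lambda(u,v)$. The pair $(nU',nV')$ has bounded second moments. It therefore converges in law to a pair $(\Gamma,\Gamma')$ with
$$\mathbb P(\Gamma>u,\,\Gamma'>v)=\mathbb P(\Pi_0+\Pi_1<k,\ \Pi_0+\Pi_2<k).$$
The functions $nC_x(u/n,v/n)$ are bounded by $u$ and are uniformly Lipschitz, so their convergence is locally uniform. Equation (6) and uniform integrability give
$$s_{k,m}(x)\to\tfrac1k\mathbb E\Lambda(\Gamma,\Gamma')=\tfrac1k\mathbb E\min\{W_A\Gamma,W_B\Gamma'\},\tag{7}$$
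where $(W_A,W_B)$ is independent of $(\Gamma,\Gamma')$.

Condition on $(W_A,W_B)$. Take independent Poisson processes $N_0,N_1,N_2$ with rates $c$, $\theta-c$, and $1-c$. Put $N_A=N_0+N_1$ and $N_B=N_0+N_2$, and let $\tau$ be the first time at which one of these two processes reaches $k$. Since $\Lambda(\theta w,w)=cw$, we have $\mathbb P(\Gamma>\theta w,\Gamma'>w)=\mathbb P(\tau>w)$. Integration over $w$ and optional stopping of $N_A(w)-\theta w$ give
$$\mathbb E\min\{W_A\Gamma,W_B\Gamma'\}=W_B\,\mathbb E\tau=W_A\,\mathbb EN_A(\tau).$$
If $\tau_B$ is the $k$th arrival time of $N_B$, then $N_A(\tau)=\min\{k,N_A(\tau_B)\}$. Each gap between arrivals of $N_B$ contains a geometric number of arrivals of $N_1$, with mean $\theta-c$. Independently, the arrival ending the gap belongs to $N_0$ with probability $c$. Thus $N_A(\tau_B)$ has the law of $\zeta_1+\dots+\zeta_k$, which proves the formula.

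*Monotonicity.* The mean of $k+1$ variables is the average of their $k+1$ leave-one-out means. Concavity of $\min\{1,\cdot\}$ gives $\ell_k\le\ell_{k+1}$. Each $\zeta_j$ has conditional mean $\theta$, and $\mathbb EW_A=\lim_{v\to\infty}\Lambda(1,v)\le1$. The law of large numbers and dominated convergence give $\ell_k\to\mathbb E\min\{W_A,W_B\}=\lambda_0$.

*The lower bound.* Put $\varepsilon=1-\lambda_0$, and now take the processes above with $\theta=1$ and $c=\lambda_0$. Since $\Lambda(u,v)\ge\lambda_0\min\{u,v\}$, Equation (7) gives $\ell_k\ge\lambda_0\mathbb E\tau/k$. The process $\max\{N_A,N_B\}$ jumps by one at rate $1+\varepsilon\mathbf 1\{N_A=N_B\}$. With $g_j=\int_0^\infty\mathbb P(N_A(w)=N_B(w)=j)\,dw$, optional stopping gives $k=\mathbb E\tau+\varepsilon\sum_{j<k}g_j$. Therefore
$$\ell_k\ge\lambda_0\Big(1-\frac\varepsilon k\sum_{j=0}^{k-1}g_j\Big).\tag{8}$$
This suffices if $\varepsilon=0$. Otherwise, summing over the common value $i$ of $N_1$ and $N_2$ gives, for $0\le z<1$,
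$$\sum_jg_jz^j=\sum_i\binom{2i}i\frac{(\varepsilon^2z)^i}{(1+\varepsilon-\lambda_0z)^{2i+1}}=(1-z)^{-1/2}\big((1+\varepsilon)^2-\lambda_0^2z\big)^{-1/2}.$$
The second factor has nonnegative coefficients with sum $(4\varepsilon)^{-1/2}$. The first $k$ coefficients of the first factor are nonnegative and sum to $2k\binom{2k}k4^{-k}\le2\sqrt{k/\pi}$, with asymptotic equality. Hence $\sum_{j<k}g_j\le\sqrt{k/(\pi\varepsilon)}$, which proves the lower bound. By dominated convergence, this last inequality is also an asymptotic equality as $k\to\infty$.

*Optimality.* Let $V=\lambda_0U$ with probability $\lambda_0$, and otherwise let $V$ be independent and uniform on $[\lambda_0,1]$. Then $\Lambda(u,v)=\min\{\lambda_0u,v\}$, so $c=1$, every $\zeta_j\ge1$, and $\ell_k=\lambda_0$.

Next let $V=U$ with probability $\lambda_0$, and otherwise let $V$ be independent and uniform on $[0,1]$. Then $\Lambda(u,v)=\lambda_0\min\{u,v\}$ and (8) is an equality, so the constant $\pi$ is optimal.

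In both examples $\bar\lambda_x\to\lambda_0$ as $m\to\infty$. The first has $1-\ell_k=\varepsilon$. In the second, each $g_j\to1$ as $\varepsilon\to0$, so $1-\ell_k\sim2\varepsilon$ at fixed $k$. This proves the optimality claimed in Theorem 2. ∎

### C.3 Proofs for Smooth Representations

*Proof of Theorem 4.* Near a point with nonzero Jacobian, a level set of $h_a$ lies in a $C^1$ hypersurface. The pair is therefore atomless.

Almost every anchor $x$ is an interior Lebesgue point of the density in a chart, with value $p>0$. Use coordinates $y$ centered at $x$. Uniformly over measurable subsets $E$ of any fixed ball,
$$P(rE)=r^d\big(p\operatorname{vol}(E)+o(1)\big)\qquad(r\to0).\tag{9}$$
We also have $d_a=|H_ay|+o(|y|)$. Because the joint map embeds a compact manifold, there is a constant $K$ such that, for small $r$,
$$\max\{d_A,d_B\}\le r\quad\Longrightarrow\quad|y|\le Kr.\tag{10}$$

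*Anchors in $\mathcal M_+$.* Cover $\mathcal M_+$ by countably many open sets $O\subset\mathcal M_+$ on whose closures both maps are injective. For almost every $x\in O$,
$$\mathbb P(x'\in O\mid h_a(x')=h_a(x))=\alpha_a(x).$$
Indeed, both sides equal the conditional mass of the point $x$, by injectivity of $h_a$ on $O$ and of the joint map on $\mathcal M$. The conditional probability of $O$ is positive almost everywhere on $O$, so $\alpha_a(x)>0$.

The differentiation theorem gives $P(O\cap\{d_a\le r\})/P(d_a\le r)\to\alpha_a(x)$. Injectivity of $H_a$, and of $h_a$ on the closure of $O$, confines $O\cap\{d_a\le r\}$ to a ball whose radius is a constant multiple of $r$. Equation (9) then yields
$$P(d_a\le r)\sim c_ar^d,\qquad c_a=\frac{p\operatorname{vol}\{y:|H_ay|\le1\}}{\alpha_a(x)}.$$
Thus $r_a(t)\sim(t/c_a)^{1/d}$.

The event $\{U\le tu,V\le tv\}$ lies between the intersections of the open and of the closed distance balls with radii $r_A(tu)$ and $r_B(tv)$. Dilate both intersections by $(p/t)^{1/d}$. They stay bounded by (10). Their indicators converge almost everywhere to that of $E_A\cap E_B$, where $E_A$ and $E_B$ are the centered balls of the metrics $G_A$ and $G_B$ with Lebesgue volumes $\alpha_Au$ and $\alpha_Bv$. By (9),
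$$C_x(tu,tv)/t\to\operatorname{vol}(E_A\cap E_B).$$
A linear map of determinant one makes $E_A$ a Euclidean ball and $E_B$ a sublevel set of $y^\top\Sigma_xy$. In polar coordinates, the volume of the intersection is then $\Lambda_x(u,v)$. Theorem 3 gives $s_{k,m}(x)\to\ell_k(\Lambda_x)$.

*Anchors outside $\mathcal M_+$.* By symmetry, assume that $H_A$ is nonzero and has a nontrivial kernel. Put $r=\max\{r_A(t),r_B(t)\}$. Every sequence $t\to0$ has a subsequence along which $r_A/r$ converges.

Suppose that the limit is positive. The set $\{y:|H_ay|<1\}$ has infinite volume, so (9), applied to its intersections with larger and larger balls, gives $t/r_A^d\ge P(d_A<r_A)/r_A^d\to\infty$. By (9) and (10), $C_x(t,t)/r^d$ stays bounded. Hence $C_x(t,t)=o(t)$.

Suppose that the limit is zero. For every $\varepsilon>0$, the intersection of the two closed balls, dilated by $1/r$, eventually lies in $\{|y|\le K,\ |H_Ay|\le\varepsilon\}$. Since $H_A\ne0$, the volume of this set tends to zero with $\varepsilon$. Hence $C_x(t,t)=o(r^d)$. Eventually $r=r_B$, and $t\ge P(d_B<r)$ is at least a positive multiple of $r^d$ because $h_B$ is Lipschitz. Again $C_x(t,t)=o(t)$.

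Thus $\lambda_x(t)\to0$, and Theorem 2 gives $s_{k,m}(x)\to0$.

*Conclusion.* Dominated convergence and Lemma C.1 give the stated limit. By Theorem 3, $\ell_k(\Lambda_x)$ is positive almost everywhere on $\mathcal M_+$, and it equals one exactly when $\Lambda_x(1,1)=1$. Two centered ellipsoids of volumes $\alpha_A,\alpha_B\le1$ meet in volume one exactly when they coincide and $\alpha_A=\alpha_B=1$. This proves both characterizations. ∎

*Proof of Corollary 2.* Two embeddings have $\mathcal M_+=\mathcal M$ and $\alpha_A=\alpha_B=1$. By Theorem 4, the limit is positive, and it equals one exactly when the metrics are conformal $P$-almost everywhere. This proves parts 1 and 2.

In the example, $d=1$, $\mathcal M_+=\mathcal M$, $\alpha_A=1/5$, and $\alpha_B=1$. Hence $\Lambda_x(u,v)=\min\{u/5,v\}$, for which Appendix C.2 gives $\ell_k=1/5$. Theorem 4 gives $s_N\to1/5$.

Now condition on $d_A=\varrho=2\sin(5\varepsilon/2)$ with $0<\varepsilon<\pi/5$. The arc distance from the anchor is uniform on the five values
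$$\varepsilon<\tfrac{2\pi}5-\varepsilon<\tfrac{2\pi}5+\varepsilon<\tfrac{4\pi}5-\varepsilon<\tfrac{4\pi}5+\varepsilon .$$
The median of $d_B$ is therefore $\phi_x(\varrho)=2\sin(\pi/5+\varepsilon/2)$, and $\phi_x'(\varrho)\to\cos(\pi/5)/5$ as $\varrho\to0$. The conditional law of $d_B$ tends to a law with three atoms, so its mean absolute deviation has a positive limit. Hence $\varrho\,\sigma_{\rm rel}(\varrho)$ has a positive limit, and $\sigma_{\rm rel}(\varrho)\to\infty$. ∎

## D Limitations and Open Problems

**Constants and Estimation.** The best constant in the first bound of Theorem 1 lies between $1/4$ and $3$, and we have not determined it. The Gaussian prediction uses the crossing curve and the boundary variance, whereas the original prediction uses one value of the curve. We do not study their estimation from data, and we report no experiments.

**Rates across Scales.** The limits of Section 4 come without rates and may require very large evaluation sets in high dimension. We do not establish the heuristic first-order formula that Shi et al. used to motivate their conjecture. Predicting $\lambda(t)$ below the scales seen in a sample still requires assumptions on the two models.
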